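# No Optimization Threshold: Early Alignment and Catastrophic Overfitting in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparametrized networks trained from a small initialization are expected to stop fitting label noise once the sample is large enough. Boursier and Flammarion established such an *optimization threshold* for a linear teacher and suggested that it is a general phenomenon. We show that it can fail to exist, even for a linear teacher with a margin in dimension three. We construct distributions on which, at every large sample size $n$, gradient flow from their initialization removes all but an arbitrarily small prescribed fraction of the noise from the training loss. The excess risk then exceeds $n/\log n$, whereas least squares achieves order $1/n$. This happens at every small initialization scale, and a width linear in $n$ suffices at scales below $n^{-1/2}$. Early alignment causes the memorization: it drives neurons towards deactivation, and individual noisy samples catch them on the way. Giving the inputs random signs restores the threshold.

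## 1 Introduction

A wide network can represent the noise in its training set, but gradient methods need not find such a representation. From a small initialization, neurons change direction before they grow (Maennel et al., 2018). This *early alignment* can leave so few distinct features that interpolation becomes unreachable (Boursier and Flammarion, 2024).

Boursier and Flammarion (2025) showed that this obstruction can be useful. They consider a linear teacher and inputs that are symmetric, absolutely continuous, nearly isotropic and separated from the teacher's hyperplane by a margin. For $n\gtrsim d^3\log d$, gradient flow converges to ordinary least squares (OLS) on each side of this hyperplane, however wide the network is. Supported by concentration bounds and experiments, they propose a broader picture: large samples lead to few neuron clusters, the noise is no longer fitted, and the risk decreases.

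Subsequent analyses of linear targets also describe alignment with the teacher (Tinaz et al., 2026; Tsikouras et al., 2026). In the other direction, the proofs we know that ReLU regression from a small initialization fits noisy labels use orthogonal or weakly correlated inputs (Boursier et al., 2022; Dana et al., 2025; Town et al., 2026). They therefore concern $n\lesssim d$. This leaves a basic question: in fixed dimension and for a linear teacher, does the threshold always exist?

**Contributions.** We answer in the negative, keeping the architecture, loss and initialization of Boursier and Flammarion (2025). The precise statement is Theorem 2.

**Theorem 1 (Informal).** *For every $\zeta>0$, there is a linear regression problem in $\mathbb R^3$, with bounded inputs, a margin, and independent bounded noise of variance $\sigma^2>0$, with the following property. For every small initialization scale, every large $n$ and a polynomial range of widths, gradient flow reaches a training loss below $\zeta\sigma^2$ and an excess risk above $n/\log n$, with high probability.*

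We also identify the assumption responsible. In fixed dimension, for bounded inputs with a margin, the threshold survives without continuity and isotropy as long as the inputs are symmetric (Proposition 3).

## 2 Preliminaries

### 2.1 Notations

Our example has one parameter $\varepsilon$. The notation $O(\cdot)$ hides universal constants. The letters $c,C$ denote positive constants that depend only on $\varepsilon$ and may change between lines. The notation $o(\cdot)$ refers to $n\to\infty$ at fixed $\varepsilon$, uniformly in the other parameters. We write $\mathbf e=(1,0,0)$.

### 2.2 Setting

The samples are i.i.d., with $y_k=x_k^\top\beta^\star+\eta_k$ and centered noise $\eta_k$ independent of $x_k$. We consider

$$h_\theta(x)=\sum_{i=1}^m a_i(w_i^\top x)_+,\qquad L(\theta)=\frac1{2n}\sum_{k=1}^n(h_\theta(x_k)-y_k)^2,$$

and the flow $\dot\theta\in-\partial L(\theta)$, where $\partial$ is the Clarke subdifferential.

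### 2.3 Training dynamics

**Initialization.** Let $a_0=\lambda/\sqrt m$. All weights are independent, with $a_i(0)$ uniform on $\{\pm a_0\}$ and $w_i(0)$ uniform in the ball of radius $a_0/2$.

**Neuron dynamics.** Write $r_k=y_k-h_\theta(x_k)$. For almost every time,

$$\dot w_i=a_iD_i,\qquad \dot a_i=w_i^\top D_i,\qquad D_i=\frac1n\sum_k s_{ik}r_kx_k. \tag{1}$$

Here $s_{ik}\in[0,1]$ is a subgradient of the ReLU at $w_i^\top x_k$, and it is the same for equal inputs. The quantity $a_i^2-\|w_i\|^2$ is conserved, so $a_i$ keeps its sign. We call the neuron *positive* or *negative* accordingly.

**Dead neurons.** A neuron is *active* on $x$ if $w_i^\top x>0$. It is *dead* if it is active on no sample, and *live* otherwise. Following Min et al. (2024), a solution is *regular* if dead neurons stay dead, as they do under standard backpropagation.

Regular solutions exist for our data: follow any solution until a neuron dies, freeze this neuron, and continue with the others. The result solves the full inclusion, because $\partial L$ has a closed graph and a dead $w$ is a limit of weights $w-s\mathbf e$ that are strictly negative on all our inputs.

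## 3 Geometry of alignment near deactivation

Let $1/\varepsilon$ be a large integer, and set

$$\delta=\varepsilon^2,\qquad K=1/\delta,\qquad p=\varepsilon^3,\qquad \gamma=\delta-(1+\delta)p,\qquad \Phi=1/10,$$

$$z(\phi)=(1,\cos\phi,\sin\phi),\qquad b_1=(1,0,4),\qquad b_2=(1,-4,0).$$

**Definition 1 (Data model).** With probability $1-4\varepsilon$, the input is $z(\phi)$ with $\phi$ uniform on $(-\Phi,\Phi)$. Each of the two *ends* $z(\pm\Phi)$ and the two *anchors* $Kb_1,Kb_2$ has probability $\varepsilon$. The teacher is $\beta^\star=-\gamma\mathbf e$. The noise is $\eta=(1+\delta)(\xi-p)$, where $\xi\sim\mathrm{Bernoulli}(p)$.

The noise has variance $\sigma^2=(1+\delta)^2p(1-p)\ge p$, and the inputs satisfy the margin condition $|x^\top\beta^\star|\ge\gamma\|x\|/\sqrt{17}$.

We call $z([-\Phi,\Phi])$ the *curve*, and the samples in its interior *curve samples*. Such a sample is either an *outlier*, with label $1$, or an *inlier*, with label $-\delta$. For points $z,z'$ of the curve,

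$$b_1^\top b_2=1,\quad \|b_l\|^2=17,\quad b_1^\top z\in[0.6,1.4],\quad b_2^\top z\in[-3,-2.98],\quad z^\top z'\in[1.98,2]. \tag{2}$$

Let $u_w(\phi)=w^\top z(\phi)$. By (2), the unit vector $\hat b=(b_1+b_2)/6$ lies in the open convex cone

$$\mathcal K=\{w:\ w^\top b_1>0,\ w^\top b_2>0,\ u_w<0\text{ on }[-\Phi,\Phi]\}.$$

**Bumps.** A neuron is a *bump* if it is active somewhere on the curve and on neither end. Equivalently,

$$w=\rho\,(-\cos\alpha,\cos\psi,\sin\psi),\qquad \rho>0,$$

where the *window* $(\psi-\alpha,\psi+\alpha)$ on which $u_w>0$ is a nonempty subset of $[-\Phi,\Phi]$. Every bump satisfies $w^\top b_1<0$ and $w^\top b_2<0$. Dropping the neuron index, (1) becomes

$$\dot\alpha=\frac{aQ}{n\rho\sin\alpha},\qquad \dot\psi=\frac{aP}{n\rho},\qquad \dot\rho=\frac an\sum_k s_kr_k\cos(\phi_k-\psi), \tag{3}$$

where

$$P=\sum_ks_kr_k\sin(\phi_k-\psi),\qquad Q=\sum_ks_kr_k\big(1+\cos\alpha\cos(\phi_k-\psi)\big).$$

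Note that $aQ/n$ is the average of $\dot u_w$ at the two edges of the window.

The mean label on the curve is negative, so wide positive bumps shrink. Under the population loss they would disappear. On a finite sample, a window containing an outlier stops shrinking when about $K$ inliers remain in it, whatever the value of $n$.

## 4 Memorization at every large sample size

**Theorem 2.** *There are universal constants $\varepsilon_0,C_0>0$ such that, for the model of Definition 1 with $\varepsilon\le\varepsilon_0$, there exist $\lambda^\star,T,C_1>0$ depending only on $\varepsilon$ with the following property. Let $0<\lambda\le\lambda^\star$ and*

$$C_1\,n\,(1+n\lambda^2)^{2/3}\le m\le n^2/\log^5n. \tag{4}$$

*With probability $1-o(1)$, every regular solution satisfies the following.*

1. *There is a set $\mathcal J$ of at least $(1-C_0\varepsilon)pn$ outliers such that $h_{\theta(t)}(x_j)\to y_j$ for all $j\in\mathcal J$. For each $j\in\mathcal J$ and $t\ge T$, some neuron is active on $x_j$, on no other outlier, and on at most $40K$ samples.*
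2. $\lim_{t\to\infty}L(\theta(t))\le C_0\,\varepsilon\,\sigma^2$.
3. $\liminf_{t\to\infty}\mathbb E_x\big[(h_{\theta(t)}(x)-x^\top\beta^\star)^2\big]\ge n/\log n$.

For comparison, OLS has training loss $\sigma^2/2+o(1)$ and excess risk of order $1/n$.

For large $n$, the width $m=\lceil n^{7/4}\rceil$ satisfies (4) for all $\lambda\le\lambda^\star$. For $\lambda\le n^{-1/2}$, a width linear in $n$ is allowed. This order is optimal for item 1.

The next result applies in particular to Definition 1 after multiplying each input by an independent uniform sign, with the same teacher and noise.

**Proposition 3.** *Let the input law on $\mathbb R^d$ be symmetric and compactly supported. Assume that $\Sigma=\mathbb E[xx^\top]$ is invertible, that $|x^\top\beta^\star|$ is bounded away from zero on the support, and that the noise is bounded. Let $\beta_{n,\pm}$ be the OLS estimators on the samples with $\pm x_k^\top\beta^\star>0$. For every fixed small enough $\lambda$, with probability tending to one as $\min(n,m)\to\infty$, every solution satisfies*

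$$h_{\theta(t)}(x)\to x^\top\beta_{n,\pm}\qquad\text{for all $x$ in the support with }\pm x^\top\beta^\star>0.$$

The proofs are in Appendices A and B.

### 4.1 Sketch of proof of Theorem 2

The first phase lasts a time $T$ independent of $n$. The curve pulls negative neurons onto the first anchor, which pulls them onto the second. Together, the anchors carry them into $\mathcal K$, where they never see the curve again. Meanwhile, positive neurons die or become narrow bumps.

The center of a shrinking bump moves in a random, discontinuous field. However, each edge crosses each sample only once. This lets us predict the final center to accuracy $1/n$ and show that most outliers capture a neuron.

After time $T$, the network is nonnegative on the curve, so the inliers keep negative residuals. They form barriers that split the dynamics into independent blocks. In a typical block with one outlier, the captured neuron survives and the outlier is fitted exactly.

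Finally, we bound the squared norm of such a block by $C/(\ell_-\ell_+)$, where $\ell_\pm$ are the gaps between the outlier and its neighbours. This limits the curvature of the prediction. If $\ell_-\ll\ell_+$, the prediction rises from $0$ to $1$ across the short gap and then overshoots to a height of order at least $\ell_+/\ell_-$. The sample contains ratios of order almost $n$.

### 4.2 Discussion

**Absence of a threshold.** The threshold of Boursier and Flammarion (2025) holds uniformly over large widths. Theorem 2 excludes any such threshold for our distribution, regardless of its dependence on the dimension, margin or noise level. Reducing the initialization scale does not help. Their theorem itself is unaffected, since our inputs are not symmetric, absolutely continuous or isotropic. Proposition 3 shows that restoring symmetry alone brings back its conclusion.

**Alignment towards many directions.** Concentration of the early gradient field does not force a small number of clusters. The memorizing neurons have $\|D_i\|\le C/n$, so their gradients are close to the population value $\mathbf 0$ on the dead cone. This closeness says nothing about their directions, of which there are at least $cn$.

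**Localized features.** Liang et al. (2025) use neurons localized near the boundary of the data to prove lower bounds for flat minima, and observe such neurons in experiments. Park et al. (2025) obtain benign overfitting in fixed dimension in a kernel regime, by placing localized neurons in the initialization. They ask whether localization can instead develop from an initialization that does not depend on $n$. In our example it does, for fixed $\lambda$ and with only the width depending on $n$, although the outcome is not benign.

**Catastrophic overfitting.** Joshi et al. (2024) showed that uneven gaps make univariate minimum-norm ReLU interpolation catastrophic for the square loss. We borrow this idea, and our norm bound makes it applicable to the training trajectory. The inconsistency results of Holzmüller and Steinwart (2022) have a different cause, namely underfitting.

**Limitations and generality.** The example is designed for the purpose. Its noise is skewed, its curve samples are in convex position, and the proof uses the fact that the small teacher value $-\gamma$ is never learned on the curve. The training loss becomes small but not zero, and the risk lower bound comes from rare, tall spikes. The upper bound in (4) excludes negative neurons that are already localized at initialization. We do not know the behaviour at larger widths.

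## 5 Conclusion

A linear teacher, a margin and a small initialization do not guarantee an optimization threshold. Early alignment can collapse a network onto two directions, but it can also assign separate neurons to individual noisy samples and make the risk diverge. Whether this second outcome is possible for a fixed input law with a density remains open.

# Appendix

## A Proof of Theorem 2

We first fix $\varepsilon$ small, then $T$, then $\lambda^\star$ and $C_1$, and finally take $n$ large. Differential relations hold for almost every time.

### A.1 Notations and classical results

Conservation of $a_i^2-\|w_i\|^2\in[\frac34a_0^2,a_0^2]$ gives $|a_i|\ge\max(\|w_i\|,a_0/2)$.

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence $\frac d{dt}(w_i^\top x_k)_+=s_{ik}\dot w_i^\top x_k$, and with $\theta_i=(a_i,w_i)$,

$$\|\dot\theta_i\|^2=\frac1n\sum_kr_k\,\frac d{dt}\big[a_i(w_i^\top x_k)_+\big]. \tag{5}$$

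In particular, dead neurons do not move and $L$ is nonincreasing. It follows that $\|D_i\|\le C$, that $|a_i(t)|\le a_0e^{Ct}$, and that $|h_{\theta(t)}|\le C\lambda^2e^{Ct}$ on the support.

Let $T_0$ be the first time at which $|h|$ reaches $\delta^2/10$ on the support. By decreasing $\lambda^\star$, we can make $T_0$ larger than any prescribed constant.

The next lemma is a consequence of the usual balancedness law of linear networks (Arora et al., 2018).

**Lemma 1.** *Suppose at most $m$ pairs $(A_i,w_i)$ with $A_i>0$ solve $\dot w_i=A_iF$ and $\dot A_i=w_i^\top F$, for a common $F(t)$. Then $q_{ij}=A_iA_j-w_i^\top w_j$ is constant. If $q_{ii}\ge\frac34a_0^2$ and $q_{ij}\le Ra_0^2$ for all $i,j$, then $M=\sum_jA_j^2$ and $B=\sum_jA_jw_j$ satisfy*

$$\|B-Mw_i/A_i\|\le3R\lambda\sqrt M.$$

*Proof.* Conservation follows by differentiation. Since $q_{ij}\ge A_j(A_i-\|w_i\|)\ge A_jq_{ii}/(2A_i)$, we have $A_j\le\frac83RA_i$. Therefore

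$$\Big\|\frac{w_i}{A_i}-\frac{w_j}{A_j}\Big\|^2\le\frac{2q_{ij}}{A_iA_j}\le\frac{9R^2a_0^2}{A_j^2}.$$

Take square roots, multiply by $A_j^2$, and sum using $\sum_jA_j\le\sqrt{mM}$. ∎

### A.2 Typical samples

Let $\ell=(\log n)^2/n$. The following events hold with probability $1-o(1)$.

- **(E1)** Each of the four atoms has frequency $\varepsilon+o(1)$. Its noise values have empirical mean $o(1)$ and empirical second moment $\sigma^2+o(1)$.
- **(E2)** Every interval $I\subset(-\Phi,\Phi)$ contains $5(1-4\varepsilon)pn|I|+o(n(|I|+\ell))$ outliers. The same holds for inliers with $1-p$ in place of $p$.
- **(E3)** No neuron starts orthogonal to an anchor or as a bump with $\alpha<\ell$. Some negative neuron starts active on $b_1$.

Indeed, (E1) is the law of large numbers. For (E2), apply Chernoff's bound to the cells of a grid of mesh $(\log n)^{3/2}/n$. For (E3), the volume element on bumps is $\rho^2\sin\alpha\,d\rho\,d\psi\,d\alpha$, so the expected number of bumps with $\alpha<\ell$ is $O(m\ell^2)=o(1)$. We assume these events from now on.

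Number the curve samples so that $\phi_1<\dots<\phi_N$. A sample is a *barrier* if, in every run of consecutive curve samples containing it, the proportion of outliers is at most $\delta/10$.

An outlier $j$ is *isolated* if $|\phi_j|\le\Phi-\varepsilon$ and the following hold:

- (i) for every $s\ge1$, at most $\delta s/40$ other outliers have an index within $s$ of $j$;
- (ii) at most $K/4$ other samples have an angle within $1/n$ of $\phi_j$;
- (iii) $\phi_{j+20K}-\phi_{j-20K}\le K^2/n$.

Its *block* is $\{k:|k-j|\le20K\}$. Write $\ell_-=\phi_j-\phi_{j-1}$ and $\ell_+=\phi_{j+1}-\phi_j$. An isolated outlier is *lopsided* if $\ell_-\le(\log n)^{1/4}/n^2$ and $\ell_+\ge1/n$.

**Lemma 2.** *An isolated outlier $j$ is the only outlier in its block, and $j\pm20K$ are barriers. With probability $1-o(1)$, there are at least $(1-O(\varepsilon))pn$ isolated outliers. The number of lopsided outliers tends to infinity in probability.*

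*Proof.* The first claim is (i) with $s=20K$. A run of length $N'$ containing $j+20K$ or $j-20K$ has at most $\frac12+\delta N'/40$ outliers other than $j$. If $N'<20K$, it therefore has no outlier at all. Otherwise it has at most $\frac32+\delta N'/40\le\delta N'/10$.

The gaps can be represented as $\phi_{k+1}-\phi_k=E_k/\bar n$. Here the $E_k$ are i.i.d. standard exponentials independent of the labels, and $\bar n=5\sum_{k=0}^NE_k$ lies in $[4n,5n]$ with probability $1-o(1)$. Extend the labels and the $E_k$ to i.i.d. sequences indexed by $\mathbb Z$.

Given that $j$ is an outlier, (i) fails with probability at most $80p/\delta=80\varepsilon$, by the maximal inequality for averages of nonnegative i.i.d. variables. Condition (ii) holds if the $\lfloor K/8\rfloor$ nearest $E_k$ on each side sum to more than $5$. Condition (iii) holds if the $40K$ variables in the block sum to at most $4K^2$. These two conditions fail with probability $O(1/K)$. The ergodic theorem gives the count, and by (E2) the restriction on $\phi_j$ removes only $O(\varepsilon pn)$ outliers.

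For the last claim, consider indices $j\in[N/3,2N/3]$ that are multiples of $100K$. Require that $j$ be an outlier satisfying (i), that $E_j\ge5$, and that the sufficient conditions above hold for every value of $E_{j-1}$ in $[0,1]$. This has positive probability, so at least $cn$ indices qualify with probability $1-o(1)$. The requirements involve none of the variables $E_{j-1}$ attached to these indices. Each qualifying index then independently has $E_{j-1}\le(\log n)^{1/4}/n$, with probability of order $(\log n)^{1/4}/n$. ∎

We decompose the force on a neuron $w$ as

$$-D=s_1f_1b_1+s_2f_2b_2+V,\qquad f_l=-\frac Kn\sum_{k:\,x_k=Kb_l}r_k,$$

where $s_1,s_2$ are the subgradients at the anchors and $V$ collects the curve samples and the ends. Before $T_0$, we have $f_l=\varepsilon^{-1}(1+O(\varepsilon))$ and $\|V\|\le2$.

Let $\pi(w)$ be the probability that an input lies on the curve, ends included, and activates $w$. Whenever

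$$h\ge-\delta^2/10\quad\text{on the curve}, \tag{6}$$

every live neuron satisfies

$$v^\top V\ge c\,\pi(w)-o(\ell)\quad\text{for }v\in\{\mathbf e,b_1,-b_2\}\cup z([-\Phi,\Phi]),\qquad w^\top V\ge-o(\ell)\|w\|. \tag{7}$$

To see this, note that under (6) inlier residuals are at most $-0.9\delta$ and outlier residuals are at most $1.1$. The residuals at each end sum to at most $-cn$. For each listed $v$, the function $v^\top z$ is at least $1/2$ on the curve and varies by a factor less than $3$. Moreover, $u_w$ has at most two zeros, and $\{u_w>0\}$ consists of at most two intervals. Since $p=\varepsilon\delta$, (E2) gives the first inequality. The second follows by applying the same count to the sets $\{u_w>s\}$ and integrating over $s\in[0,\sqrt2\|w\|]$.

### A.3 Phase 1: early alignment

**Lemma 3.** *There is $T\ge2$, depending only on $\varepsilon$, such that the following hold if $T_0>T$.*

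1. *Each negative neuron either belongs to $\mathcal K$ at time $T$, or is dead and inactive on the whole curve from the start.*
2. *Each positive neuron satisfies $a_i\le2a_0$ on $[0,T]$. At time $T$, and for as long afterwards as (6) holds, it is dead or is a bump active on no barrier.*

*Proof.* **Negative neurons.** By (E2) and (E3), a neuron that starts dead is inactive on the whole curve. Consider a live one, and set $A=-a$ and $p_l=w^\top b_l$.

Suppose first that $p_1,p_2<0$ initially. Then $\pi(w(0))\ge c\ell$ by (E3). While $p_1,p_2<0$, we have $\dot w=AV$. By (7), $u_w$ increases on the whole curve, which preserves the lower bound on $\pi$. Also, $p_2$ decreases and $\dot p_1\ge ca_0\pi(w)$.

While the neuron is a bump, (3) and (7) give $\dot\alpha\ge c$. Once an end is active, $\pi\ge\varepsilon$. Hence $p_1$ reaches zero within time $C$. It then becomes positive, because $\dot p_1\ge Ab_1^\top V>0$ near that time.

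Whenever $p_1>0$ or $p_2>0$, (2) gives, for both values of $l$,

$$\dot p_l\ge A\big(\min(f_1,f_2)-2\sqrt{17}\big)\ge A.$$

Thus both anchors become active within a further time $C$, and they stay active. From then on, $\dot w=\frac{6A}\varepsilon(\hat b+O(\varepsilon))$. This stage starts with $\|w\|\le Ca_0$, and $A\ge a_0/2$ throughout. The neuron therefore enters $\mathcal K$ within time $C$ and stays there until $T_0$.

**Positive neurons.** By (7), $\dot a\le o(\ell)a$, so $a\le2a_0$ up to any constant time before $T_0$. While an anchor or an end is active, $\mathbf e^\top\dot w\le-ca_0$. Since $|\mathbf e^\top w|\le2a_0$, all four atoms are inactive at some time before $C$.

At any such time the neuron is dead, or it is a bump. In the second case the anchors stay strictly inactive for a short while. During that while, (7) shows that $u_w(\pm\Phi)$ decreases whenever it is positive, so the ends stay inactive too. By continuous induction, the neuron remains dead or a bump as long as (6) holds.

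Now suppose a positive bump is active on a barrier, and its closed window contains $N'$ curve samples. At most $\delta N'/10$ of them are outliers, and at most two lie on the edges. The barrier is itself an active inlier, so at least $N'/3$ inliers are active. The ends contribute negatively. Hence, on the whole curve,

$$\dot u_w\le\frac an\Big(2.2\,\frac{\delta N'}{10}-1.98\cdot0.9\,\frac{\delta N'}3\Big)\le-\frac{a\delta N'}{3n}. \tag{8}$$

It follows that an inactive barrier cannot become active. While some barrier is active, (3) gives $\dot\alpha\le-\delta N'/(3n\alpha)$. Thus $\dot\alpha\le-c$ when $\alpha\ge\ell$, and $\frac d{dt}\alpha^2\le-c/n$ in all cases. This stage lasts at most $C+Cn\ell^2\le C$. ∎

We fix this $T$ and take $\lambda^\star$ small enough that $T_0>T$.

### A.4 Decoupling the anchors from the curve

**Lemma 4.** *Live negative neurons remain in $\mathcal K$ for all $t\ge T$. The contribution of the anchors to $L$ converges to $\varepsilon\sigma^2+o(1)$.*

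*Proof.* We work up to the first exit from $\mathcal K$. Until then $h\ge0$ on the curve, so positive neurons are inactive on the anchors by Lemma 3. The live negative neurons satisfy Lemma 1 with $A_i=-a_i$, $F=f_1b_1+f_2b_2$ and $R\le C$. With $H_l=B^\top b_l\ge0$ and $\omega=\varepsilon K^2$, (E1) gives

$$f_l=\omega_l(\gamma_l-H_l),\qquad \omega_l=\omega+o(1),\qquad \gamma_l=\gamma+o(1).$$

By (5), $L_A=\frac12\sum_l\omega_l(\gamma_l-H_l)^2$ is nonincreasing. Since $H_l(T)\in[0,\gamma_l]$, this gives $H_1+H_2\le4\gamma+o(1)$.

Let $\Pi$ be the orthogonal projection on $\mathrm{span}(b_1,b_2)$. The vector $w_i-\Pi w_i$ is constant and has norm at most $Ca_0$. Also, $\|\Pi w_i\|\le w_i^\top(b_1+b_2)$ on $\mathcal K$. Hence $A_i\le Ca_0+w_i^\top(b_1+b_2)$. Multiplying by $A_i$ and summing gives

$$M\le C\lambda\sqrt M+H_1+H_2,$$

so $M\le C$. Lemma 1 now yields $\|\Pi B-Mw_i/A_i\|\le C\lambda$.

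Since $b_1b_1^\top+b_2b_2^\top=16\Pi+2\hat b\hat b^\top$, we obtain

$$\dot w_i+16\omega Mw_i=\omega A_i\Big[\Big(6\gamma-\frac{H_1+H_2}3\Big)\hat b+\chi_i\Big],\qquad\|\chi_i\|\le C\lambda+o(1).$$

The coefficient of $\hat b$ is at least $4\gamma$, so the right side lies in $\mathcal K$ for small $\lambda^\star$. Using an integrating factor, $w_i(t)$ is a positive multiple of an element of $w_i(T)+\overline{\mathcal K}\subset\mathcal K$. There is therefore no exit.

Finally, (E3) provides a live negative neuron, so $-\dot L_A\ge\frac14a_0^2\|F\|^2\ge ca_0^2L_A$. Thus $L_A\to0$, and only the empirical noise variance remains at the anchors. ∎

In particular, (6) holds at all times.

### A.5 Capture of neurons by outliers

For an isolated outlier $j$, let

$$\Gamma_j(w)=\sum_{|k-j|\le20K}y_k(w^\top x_k)_+.$$

We say that $j$ *captures* a positive neuron if $\Gamma_j(w(T))>0$.

**Lemma 5.** *For $C_1$ large enough, with probability $1-o(1)$, at least $(1-O(\varepsilon))pn$ isolated outliers capture a neuron, and at least one of them is lopsided.*

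*Proof.* Fix the data and an isolated outlier $j$. Let $\alpha_0=c_1(1+n\lambda^2)^{-1/3}$, where $c_1<\varepsilon/3$ is a small constant. Then $\ell=o(\alpha_0)$.

**Step 1: a reference trajectory.** Consider positive bumps with $\ell\le\alpha\le\alpha_0$ and $|\psi-\phi_j|\le2\alpha_0$, before time $T$. Their closed windows avoid the ends. By (E2) and (7), $Q\le-cn\alpha$ and $|P|\le Cn\alpha^2$. Hence $\dot\alpha\le-c$, and we may use $\alpha$ as the variable:

$$\frac{d\psi}{d\alpha}=\frac{P\sin\alpha}Q,\qquad\Big|\frac{d\psi}{d\alpha}\Big|\le C\alpha^2\le\frac12,\qquad\Big|\frac{d\log\rho}{d\alpha}\Big|\le C\alpha. \tag{9}$$

The same bounds hold with $r_k$ replaced by $y_k$. Let $\psi^*$ solve the resulting equation on $[\ell,\alpha_0]$, with $\psi^*(\ell)=\phi_j$. This solution can be constructed piece by piece: the field is smooth away from the lines $\psi\pm\alpha=\phi_k$, and a curve of slope at most $1/2$ crosses each of them at most once. The function $\psi^*$ depends only on the data.

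Let $\mathcal B_j$ be the set of positive initial bumps with

$$\alpha\in[\alpha_0/2,\alpha_0],\qquad\rho\in[a_0/4,a_0/3],\qquad|\psi-\psi^*(\alpha)|\le\frac1{40n}.$$

By the volume element in Section A.2, a neuron starts in $\mathcal B_j$ with probability at least $c\alpha_0^2/n$. We show that every such neuron is captured.

**Step 2: stability of the center.** For small $c_1$, (9) shows that the neuron stays in the region of Step 1 and reaches $\alpha=\ell$ before time $1$, with $\rho\ge a_0/5$. Let $\Delta$ be the supremum of $|\psi-\psi^*|$ over this stage, and set

$$J(\alpha)=\#\big\{k:\ \big|\alpha-|\phi_k-\psi^*(\alpha)|\big|\le\Delta\big\}.$$

This bounds the number of samples whose activation differs between the two trajectories. For each $k$, the map $\alpha\mapsto\alpha-|\phi_k-\psi^*(\alpha)|$ has slope at least $1/2$. Therefore $\int J\,d\alpha\le4n\Delta$.

Since $|h|\le C\lambda^2$ on $[0,T]$, the sums along the two trajectories satisfy

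$$|P-P^*|\le C(\lambda^2n\alpha^2+n\alpha\Delta+\alpha J),\qquad|Q-Q^*|\le C(\lambda^2n\alpha+n\alpha\Delta+J).$$

The two slopes thus differ by at most $C\alpha(\lambda^2\alpha+\Delta+J/n)$. Integrating,

$$\Delta\le\frac1{40n}+C\lambda^2\alpha_0^3+C\alpha_0\Delta.$$

As $\lambda^2\alpha_0^3\le c_1^3/n$, we get $\Delta\le1/(8n)$ for small $c_1$.

**Step 3: the window stops shrinking.** From then until time $T$, we have $\alpha\le\ell$, since $\dot\alpha<0$ above $\ell$. By (3), $|\dot\rho|\le Ca_0\ell$ and $|\dot\psi|\le C\ell^2=o(1/n)$. Hence $|\psi-\phi_j|\le1/(4n)$.

If $\alpha\in(\frac1{4n},\frac3{4n})$, the window contains $\phi_j$ and at most $K/4$ other samples, so $Q>0$. Therefore $\alpha\ge1/(2n)$ throughout.

Suppose more than $K$ inliers are active. If a barrier is active, (8) applies. Otherwise the window lies within the block, and

$$\sum_ks_kr_k\le1+\frac{\delta^2}{10}-(K+1)\Big(\delta-\frac{\delta^2}{10}\Big)\le-\frac\delta2.$$

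Since $z^\top z'=2-O(\ell^2)$ within the window, both cases give $\dot u_w\le-ca_0/n$ there. So the $(K+1)$-th largest value of $u_w$ on the inliers decreases at this rate whenever it is positive. It starts this stage below $a_0\ell^2$. At time $T$, at most $K$ inliers are therefore active.

At that time, let $U=u_w(\psi)$ and $U'=\rho(1-\cos\frac1{2n})\le U$. All but at most $K/4$ inliers are at distance at least $1/(2n)$ from $\psi$, and so have $u_w\le U-U'$. Consequently, summing over the block,

$$\delta\sum_{k\ne j}u_w(\phi_k)_+\le U-\tfrac34U',\qquad u_w(\phi_j)\ge U-\rho\big(1-\cos\tfrac1{4n}\big)\ge U-\tfrac13U'.$$

This proves $\Gamma_j(w(T))>0$.

**Step 4: counting.** Distinct isolated outliers are more than $1/n$ apart, so Step 2 shows that the sets $\mathcal B_j$ are disjoint. For large $C_1$, each of them contains no initial neuron with probability at most $e^{-cm\alpha_0^2/n}\le\varepsilon$. By disjointness, these events are pairwise negatively correlated. The claim follows from Lemma 2 and Chebyshev's inequality, applied to the isolated outliers and separately to the lopsided ones. ∎

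### A.6 Phase 2: memorization

Fix an isolated outlier $j$ that captures a neuron. Let $\mathcal I_j$ be the set of live positive neurons whose windows lie between the barriers $j\pm20K$ at time $T$. Windows move continuously and cannot contain a barrier. Hence these neurons stay there, and no other neuron is ever active on the block after time $T$.

With sums over $k$ restricted to the block, define

$$g(\phi)=\sum_{i\in\mathcal I_j}a_iu_{w_i}(\phi)_+,\qquad g_k=g(\phi_k),\qquad M=\sum_{i\in\mathcal I_j}a_i^2,$$

$$\mathcal E_j=\tfrac12(1-g_j)^2+\sum_{k\ne j}\big(\delta g_k+\tfrac12g_k^2\big).$$

Up to a constant, $\mathcal E_j/n$ is the loss of the block. We have $\mathcal E_j(T)\le1$ and $M(T)\le4\lambda^2$. By (5) and (1),

$$\dot{\mathcal E}_j=-n\sum_{i\in\mathcal I_j}\|\dot\theta_i\|^2,\qquad\frac n2\dot M=\sum_kr_kg_k\le\frac12-\mathcal E_j. \tag{10}$$

**Lemma 6.** *For all $t\ge T$, $g_j>0$ and $M\le C/(\ell_-\ell_+)$. Moreover, $\mathcal E_j\to0$.*

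*Proof.* **Survival.** Suppose $g_j(t_1)=0$. Then $\mathcal E_j\ge1/2$ on $[T,t_1]$, so $M\le4\lambda^2$ on this interval by (10). By (iii), $g\le C\lambda^2/n^2$ there.

For the captured neuron, set $D^0=\frac1n\sum_ks_ky_kx_k$. Then $\|D-D^0\|\le C\lambda^2/n^3$. We claim that $\|D^0\|\ge c/n^3$ while the neuron is active on $x_j$.

If $\delta\sum_{k\ne j}s_k\le1/2$, then $\mathbf e^\top D^0\ge1/(2n)$. Otherwise, by (ii), the samples at distance more than $1/n$ from $\phi_j$ contribute at least $1/4$ to $\delta\sum_{k\ne j}s_k$. In that case,

$$(-1,\cos\phi_j,\sin\phi_j)^\top D^0=\frac\delta n\sum_{k\ne j}s_k\big(1-\cos(\phi_k-\phi_j)\big)\ge\frac c{n^3}.$$

For small $\lambda^\star$, it follows that $\frac d{dt}\Gamma_j(w)=na\,D^\top D^0\ge0$ while $x_j$ is active. Thus $u_w(\phi_j)\ge\Gamma_j(w(T))>0$ on all of $[T,t_1]$, a contradiction.

**Convergence.** Let $\kappa=\ell_-\ell_+$. We claim that every live neuron in $\mathcal I_j$ satisfies

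$$n\|D_i\|\ge c\kappa\sum_ks_{ik}|r_k|. \tag{11}$$

All inlier residuals are at most $-\delta$. If $r_j\le0$, (11) follows by taking the inner product with $\mathbf e$.

If $r_j>0$, let $v$ be the bump with $\rho=1$ and window $(\phi_{j-1},\phi_{j+1})$. It is nonpositive on the inliers, and $v^\top x_j=2\sin(\ell_-/2)\sin(\ell_+/2)\ge\kappa/3$. Hence $nv^\top D_i\ge\kappa s_{ij}r_j/3$. The inner product with $\mathbf e$ gives $\sum_{k\ne j}s_{ik}|r_k|\le s_{ij}r_j+n\|D_i\|$, and (11) follows.

If some inlier of the block is active, apply (11) to a neuron active on it, and use $\mathcal E_j\le1$. Otherwise $\mathcal E_j=r_j^2/2$, and we apply (11) to a neuron active on $x_j$. In both cases, $-\dot{\mathcal E}_j\ge ca_0^2\kappa^2\mathcal E_j/n$. Thus $\mathcal E_j\to0$.

**Norm bound.** If $r_j\le0$, then $\dot M\le0$. When $r_j>0$, we show that

$$\dot M\le\frac C\kappa\cdot\frac{-\dot{\mathcal E}_j}{\sqrt{\mathcal E_j}}. \tag{12}$$

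Suppose first that $r_j\ge\min(\delta/2,\sqrt{\mathcal E_j})$, so that $r_j\ge\frac\delta2\sqrt{\mathcal E_j}$. Only neurons active on $x_j$ can grow. For these, (11) gives

$$\frac d{dt}a_i^2\le2a_i^2\|D_i\|\le\frac{Cn}{\kappa r_j}\|\dot w_i\|^2.$$

Summing proves (12).

Suppose instead that $r_j<\delta/2$ and $r_j^2<\mathcal E_j$. The inliers then account for at least half of $\mathcal E_j$, so $\sum_{k\ne j}g_k\ge c\mathcal E_j$. The neurons active on an inlier therefore satisfy $\sum a_i^2\ge c\mathcal E_j$. Each of them has $n\mathbf e^\top D_i\le-\delta/2$. Thus $-\dot{\mathcal E}_j\ge c\mathcal E_j/n$, while $\dot M\le2r_jg_j/n\le2\sqrt{\mathcal E_j}/n$. This again proves (12).

Integrating (12) gives $M\le4\lambda^2+C/\kappa\le C/\kappa$. ∎

### A.7 Training loss and excess risk

Let $\mathcal J$ be the set of isolated outliers that capture a neuron. Lemmas 5 and 6 prove item 1.

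For item 2, let $\mathcal E$ be the sum of $r_k^2/2$ over the curve samples and the ends. The sets $\mathcal I_j$ are disjoint, so $\mathcal E-\sum_{j\in\mathcal J}\mathcal E_j$ is nonincreasing after $T$, by (5). At time $T$, $0\le h\le\delta^2/10$ on the curve, and at most $pn$ of these samples have label $1$. Therefore

$$\lim_{t\to\infty}\mathcal E\le\tfrac12\big(pn+1.21\,\delta^2n\big)-\tfrac12(1-\delta^2)|\mathcal J|=O(\varepsilon pn),$$

where we used $\delta^2=\varepsilon p$. Dividing by $n$ and adding the anchors' contribution from Lemma 4 proves item 2.

For item 3, take a lopsided $j\in\mathcal J$. Since $|u_{w_i}''|\le a_i$, the function $g(\phi)+\frac M2(\phi-\phi_j)^2$ is convex. Extending its chord from $\phi_{j-1}$ to $\phi_j$ gives, for $s>0$,

$$g(\phi_j+s)\ge\frac s{\ell_-}\Big(g_j-g_{j-1}-\frac{M\ell_-}2(s+\ell_-)\Big).$$

By Lemma 6, $g_j-g_{j-1}\to1$ and $M\ell_-\le C/\ell_+\le Cn$. For all large times and all $s\le c/n$, we thus have $g(\phi_j+s)\ge s/(2\ell_-)$.

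On the curve, $h\ge g\ge0$ and the teacher is negative. Hence

$$\mathbb E_x\big[(h(x)-x^\top\beta^\star)^2\big]\ge c\int_0^{c/n}\frac{s^2}{\ell_-^2}\,ds\ge\frac c{n^3\ell_-^2}\ge\frac{cn}{\sqrt{\log n}}\ge\frac n{\log n}.\qquad∎$$

## B Proof of Proposition 3

In this section, $c$ and $C$ depend on the data distribution. The notation $o(1)$ means convergence to zero in probability as $\min(n,m)\to\infty$, at fixed $\lambda$.

**A linear reference flow.** Start $(\bar a,\bar w)$ from the law of $\sqrt m\,\theta_i(0)$, and let

$$\dot{\bar w}=\bar a\bar D,\qquad\dot{\bar a}=\bar w^\top\bar D,\qquad\bar D=\tfrac12\Sigma(\beta^\star-\bar\beta),\qquad\bar\beta=\tfrac12\mathbb E[\bar a\bar w].$$

The solution is a deterministic linear map of its initial value. Its law stays invariant under negation, so $\mathbb E[\bar a(\bar w^\top x)_+]=\bar\beta^\top x$.

We have $\dot{\bar\beta}=\frac12\mathbb E[\bar a^2I+\bar w\bar w^\top]\bar D$ and $\bar a^2\ge\frac34\lambda^2$. Hence $\|\beta^\star-\bar\beta\|_\Sigma$ decays exponentially, and the flow exists for all times.

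Let $\bar M=\mathbb E[\bar a^2]\ge2\|\bar\beta\|$. Apply the proof of Lemma 1 with expectations in place of sums, after negating the neurons with $\bar a<0$. This gives

$$\|\bar w/\bar a-2\bar\beta/\bar M\|\le4\lambda/\sqrt{\bar M}.$$

Also, $\mathbb E\|\bar w\|^2\ge\bar M-\lambda^2$, so $2\|\bar\beta\|/\bar M\ge1-C\lambda$ at large times. At those times, every $\bar w/\bar a$ is within $C\lambda$ of $\beta^\star/\|\beta^\star\|$.

**Comparison on a finite interval.** For Lebesgue-almost every $w$, the hyperplane $w^\perp$ has probability zero. Symmetry then gives, for every $\beta$,

$$\mathbb E\big[\mathbf 1_{w^\top x>0}(y-\beta^\top x)x\big]=\tfrac12\Sigma(\beta^\star-\beta).$$

The empirical version converges uniformly in $w$ and bounded $\beta$, because half-spaces form a VC class. The Clarke subdifferential is the convex hull of limits of gradients taken outside any given null set (Clarke, 1983, Theorem 2.5.1). Consequently, on any fixed interval $[0,T']$,

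$$\max_i\|D_i-\bar D\|\le o(1)+C\sup_x|h_\theta(x)-\bar\beta^\top x|,$$

where the supremum is over the support.

Let $\Delta(t)$ be the largest distance between $\sqrt m\,\theta_i(t)$ and the reference neuron with the same initial value. While $\Delta\le1$, the uniform law of large numbers over the neurons bounds the last supremum by $o(1)+C'\Delta$, where $C'$ depends also on $\lambda$ and $T'$. Grönwall's inequality gives $\sup_{t\le T'}\Delta(t)=o(1)$.

**Final convergence.** We conclude with a local argument, as in the last phase of Boursier and Flammarion (2025). Choose $\varrho>0$ so that every vector within $2\varrho$ of $\beta^\star/\|\beta^\star\|$ has the same sign as $\beta^\star$ on the support. Let $B_\pm=\sum_{\pm a_i>0}a_iw_i$.

Take $\lambda$ small and fix $\zeta>0$. For $T'$ large enough, with probability tending to one, every $w_i/a_i$ is within $\varrho$ of $\beta^\star/\|\beta^\star\|$ at time $T'$, and $\|B_\pm-\beta_{n,\pm}\|\le\zeta$.

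While these ratios stay within $2\varrho$, the two groups are separate linear networks, with forces

$$D_\pm=\Sigma_{n,\pm}(\beta_{n,\pm}-B_\pm),\qquad\Sigma_{n,\pm}=\frac1n\sum_{\pm x_k^\top\beta^\star>0}x_kx_k^\top=\frac\Sigma2+o(1).$$

The error $\|\beta_{n,\pm}-B_\pm\|_{\Sigma_{n,\pm}}$ is nonincreasing. It decays at an exponential rate of at least $c\sum_{\pm a_i>0}a_i^2\ge c\|B_\pm\|$, which is bounded below for small $\zeta$.

Since $\|\frac d{dt}(w_i/a_i)\|\le2\|D_\pm\|$, each ratio moves by at most $C\zeta$ in total. For $C\zeta<\varrho$, no ratio leaves the ball of radius $2\varrho$. Thus $B_\pm\to\beta_{n,\pm}$, which proves the claim. ∎
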